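# The Polyak-Łojasiewicz Inequality for Neural Networks with a Nearly Minimal Number of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Polyak-Łojasiewicz (PL) inequality is the standard tool for proving that gradient descent trains a neural network to zero loss. At the usual initialization scale it has been verified for networks with polynomially more parameters than data points, although experiments suggest that about one parameter per point is enough. We consider two-layer networks on $n$ Gaussian inputs in $\mathbb R^d$, with $d\le n\le d^2/\mathrm{polylog}$. We show that with $n\cdot\mathrm{polylog}$ parameters, the PL inequality and a companion Łojasiewicz inequality hold on a ball whose radius is within logarithmic factors of the norm of the initialization. The network needs a leaky activation or a skip connection. It follows that gradient flow, and gradient descent for smooth activations, fits every labelling of the data under the exponential and hyperbolic-cosine losses. The parameter count is optimal up to logarithms. For the squared loss we reduce the sufficient width from the classical $n^2/d$ to about $(n/d)^2$. We also show that a plain ReLU network can fail with nearly $n^2$ parameters.

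## 1 Introduction

Karimi, Nutini and Schmidt (2016) argued that the efficiency of gradient methods is governed by the inequality of Polyak (1963) and Łojasiewicz (1963), rather than by strong convexity. Neural networks were outside their results, because networks have sub-optimal stationary points. Their retrospective (2026) lists this among the main criticisms of the condition, along with the difficulty of verifying it and the possibility that its constant is tiny.

The usual response is to prove the inequality on a ball around a random initialization, and then show that the iterates stay in that ball (Du et al., 2019; Allen-Zhu et al., 2019; Liu et al., 2022). This needs a large network. For a two-layer network of width $m$ and random data with $d\le n\lesssim d^2$, Oymak and Soltanolkotabi (2020) require $md\gtrsim n^2$ for smooth activations, and more for ReLU. Their experiments place the threshold near $md\approx n$, and they leave the gap open. Later work improves the exponents in various regimes (Song et al., 2021; Nguyen, 2021; Munteanu et al., 2022; Razborov, 2022).

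A nearly linear number of parameters is known to suffice for several related statements:

- An interpolating network exists (Baum, 1988; Bubeck et al., 2020).
- Differentiable local minima of leaky ReLU networks are global, under a smoothing assumption (Soudry and Carmon, 2016). Quadratic activations give a benign landscape when $m\ge2d$ (Soltanolkotabi et al., 2019).
- The Jacobian has a large smallest singular value *at initialization* (Montanari and Zhong, 2022; Bombari et al., 2022).
- Training succeeds if the neurons are duplicated with opposite signs and the output is scaled up, which forces the network to behave like its linearization (Chizat et al., 2019; Daniely, 2020a; Bombari et al., 2022).
- One gradient step from an orthogonal initialization memorizes *random* labels, for a class of activations (Daniely, 2020b).

To our knowledge, no earlier result covers arbitrary labels and a Lipschitz activation at the standard scale with a nearly linear number of parameters, once $n$ is polynomially larger than $d$.

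In this work we prove such a result. Section 2 gives a lower bound on the Jacobian that holds on a ball about $\sqrt n$ times larger than the one reached by the usual perturbation argument. Section 3 derives convergence rates from it. Section 4 treats networks whose derivative can vanish, such as plain ReLU networks. The longer proofs are in the appendices.

## 2 Łojasiewicz Inequalities for Two-Layer Networks

We consider the network
$$
h(x;\theta)=\chi\langle b,x\rangle+\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(\langle w_j,x\rangle),\qquad \theta=(b,W,a),
$$
where $\chi\in\{0,1\}$ indicates whether there is a skip connection. The inputs $x_1,\dots,x_n\sim N(0,I_d)$ are the rows of a matrix $X$. The initialization $\theta^0$ has $b^0=0$, $w_j^0\sim N(0,I_d/d)$, and $a_j^0$ uniform on $\{\pm1\}$. All of these are independent. Up to a rescaling of the inputs, the first layer has the same scale as in Du et al. (2019).

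We assume that $\sigma$ is 1-Lipschitz and not affine, and that its right derivative $\sigma'$ has bounded variation. We say that the network has a **linear path** if $\chi=1$ or $\inf\sigma'>0$. Leaky ReLU always gives a linear path. ReLU, softplus and tanh give one when there is a skip connection.

Let $\partial\sigma(z)$ be the interval between the one-sided derivatives of $\sigma$ at $z$. A choice of *gates* $s_{ij}\in\partial\sigma(\langle w_j,x_i\rangle)$ defines a Jacobian $J$ of the $n$ outputs. For $v\in\mathbb R^n$, the blocks of $J^Tv$ corresponding to $b$ and to $w_j$ are
$$
\chi X^Tv\qquad\text{and}\qquad \frac{a_j}{\sqrt m}\,g_j,\quad\text{where } g_j=\sum_{i=1}^n v_is_{ij}x_i .
$$
Our lower bounds use only these blocks, so the output weights $a$ may be trained or held fixed.

Set
$$
\Lambda=\log(md),\qquad R=\frac{\sqrt m}{\Lambda^{24}},\qquad K=\Big\lfloor \frac d{\Lambda^2}\Big\rfloor,\qquad \kappa=\frac1{\Lambda^2}\sqrt{\frac dn}.
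$$
Let $\tau_K(v)$ be the Euclidean norm of $v$ after deleting its $K$ entries of largest magnitude. Throughout, $c$ and $C$ are positive constants that depend only on $\sigma$, and $d$ exceeds such a constant. We have not optimized the powers of $\Lambda$.

**Theorem 1.** *Suppose that $d\le n\le d^2/\Lambda^{25}$ and $md\ge n\Lambda^{21}$. With probability at least $1-1/d$, the following holds for all $\theta$ with $\|\theta-\theta^0\|\le R$, all choices of gates, and all $v\in\mathbb R^n$:*
$$
\tau_K(v)\le \frac{C\Lambda}{\sqrt d}\,\|J^Tv\|+n^{-10}\|v\|. \tag{1}
$$
*If the network has a linear path, then also*
$$
\|J^Tv\|\ \ge\ \kappa\big(\|v\|_1+\sqrt d\,\|v\|\big). \tag{2}
$$

The proof is in Appendices A–D. Two features of the theorem are sharp up to logarithms. First, a random sign vector typically has $\|J^Tv\|\le C\sqrt{d/n}\,\|v\|_1$, so the coefficient of $\|v\|_1$ cannot be increased. Second, the ball of radius $\sqrt m$ contains a point with $a=0$, where $J$ has rank at most $m+d$. So the radius cannot be increased when $n>m+d$.

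### 2.1 Relationship to Kernel Arguments

The usual proof shows that $J(\theta)$ stays close to $J(\theta^0)$ in operator norm. For smooth activations this works up to a radius of order $\sqrt{m/n}$. Fitting generic labels requires travelling a distance of order $\sqrt{n/d}$, and comparing the two gives the condition $md\gtrsim n^2$.

No such closeness holds on our ball. A displacement of order $\sqrt{m/d}$ can change every pre-activation of a given example by a constant, and this is within reach as soon as $m\ll n$.

We instead move a *dual certificate* along with the weights. For each spread-out $v$, we find a matrix $U^0$ that certifies that $J(\theta^0)^Tv$ is large and whose rows are orthogonal to a group of initial neurons. We then project its rows so that they are orthogonal to the current neurons. Orthogonality makes both certificates nearly invisible on a fresh Gaussian input. A sampling argument turns this into a bound on their difference over the training set.

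### 2.2 Relevant Problems

The training objective is $f(\theta)=\sum_i\ell_i(h(x_i;\theta))$. Its gradient, for a given choice of gates, is $\nabla f=J^Tv$ with $v_i=\ell_i'(h(x_i;\theta))$. We take $y_i\in\{\pm1\}$ for classification and $y_i\in[-1,1]$ for regression.

The **exponential** loss $e^{-y_ih}$ and the **cosh** loss $\cosh(h-y_i)-1$ satisfy $|\ell_i'|\ge\ell_i$. For these losses, (2) gives the Łojasiewicz inequality
$$
\|\nabla f(\theta)\|\ge\kappa f(\theta). \tag{3}
$$

The cosh loss, the **squared** loss $\frac12(h-y_i)^2$ and the **squared hinge** loss $\frac12(1-y_ih)_+^2$ satisfy $(\ell_i')^2\ge2\ell_i$. For these losses, (2) gives the PL inequality
$$
\tfrac12\|\nabla f(\theta)\|^2\ge\mu f(\theta),\qquad \mu=\kappa^2d. \tag{4}
$$

## 3 Convergence of Gradient Methods

A *gradient flow* is a locally absolutely continuous curve starting at $\theta^0$ such that, for almost every $t$, we have $\dot\theta=-\nabla f(\theta)$ for some choice of gates. Such a curve satisfies $\frac{d}{dt}f=-\|\dot\theta\|^2$ almost everywhere. Indeed, $\sigma$ has countably many kinks, and the derivative of a pre-activation vanishes almost everywhere on each of its level sets.

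**Theorem 2.** *Suppose that the network has a linear path and that $d\le n\le d^2/\Lambda^{25}$. With probability at least $1-1/d$, the following holds for all labels and every gradient flow.*

1. *If $md\ge n\Lambda^{60}$ and the loss is exponential, then $f<1$ from time $\kappa^{-2}$ onwards. In particular, every example is correctly classified.*
2. *If $md\ge n\Lambda^{60}$ and the loss is cosh, then $f(\theta(t))\le e^{-2\mu t}f(\theta^0)$ for all $t$.*
3. *If $m\ge(n/d)^2\Lambda^{60}$, the same linear rate holds for the squared and squared hinge losses.*

*Suppose in addition that $\sigma'$ is Lipschitz, and consider gradient descent $\theta_{t+1}=\theta_t-\eta\nabla f(\theta_t)$ with $\eta\le c/(d(n+f(\theta^0)))$. In case 1 it reaches $f<1$ within $\lceil 2/(\eta\kappa^2)\rceil$ iterations. In cases 2 and 3 it satisfies*
$$
f(\theta_t)\le(1-\eta\mu)^tf(\theta^0).
$$

*Proof.* We work on the event of Theorem 1, which includes $|h(x_i;\theta^0)|\le C\sqrt\Lambda$ for all $i$ (Lemma 1). Thus $\log f(\theta^0)\le3\Lambda$ in cases 1 and 2, and $f(\theta^0)\le Cn\Lambda$ in case 3. In case 1 we stop the analysis when $f$ drops below 1.

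By (3) and (4), inside the ball we have $\|\nabla f\|\ge\Phi(f)$, where in the three cases
$$
\Phi(u)=\kappa\max\{u,1\},\qquad \Phi(u)=\kappa\max\{u,\sqrt{du}\},\qquad \Phi(u)=\kappa\sqrt{du}.
$$
The flow therefore satisfies $\|\dot\theta\|\le-\dot f/\Phi(f)$, and its length before leaving the ball is at most
$$
I=\int_0^{f(\theta^0)}\frac{du}{\Phi(u)}.
$$
In cases 1 and 2 we have $I\le C\Lambda^3\sqrt{n/d}$, and in case 3 we have $I\le C\Lambda^{5/2}n/d$. The conditions on $m$ give $I\le R/4$, so the flow stays in the ball. Now (3) gives $\frac d{dt}(1/f)\ge\kappa^2$ and (4) gives $\dot f\le-2\mu f$. These are the stated rates.

For gradient descent, note that on the ball each $h(x_i;\cdot)$ is $C\sqrt d$-Lipschitz and has a $Cd$-Lipschitz gradient. Suppose that $\|\theta_t-\theta^0\|\le R/2$ and $f(\theta_t)\le f(\theta^0)$. Within distance $c/\sqrt d\le R/2$ of $\theta_t$, each output changes by at most 1, so
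$$
\sum_i\big(|\ell_i'|+|\ell_i''|\big)\le C\big(n+f(\theta^0)\big).
$$
Hence the step stays in this neighbourhood, and $\nabla f$ is $Cd(n+f(\theta^0))$-Lipschitz there. By the choice of $\eta$,
$$
f(\theta_t)-f(\theta_{t+1})\ge\frac\eta2\|\nabla f(\theta_t)\|^2\ge\frac12\Phi(f(\theta_t))\,\|\theta_{t+1}-\theta_t\|.
$$
Since $\Phi$ is non-decreasing, summing shows that the path has length at most $2I\le R/2$. This closes the induction. Combining the first inequality with (3) gives $1/f(\theta_{t+1})\ge1/f(\theta_t)+\eta\kappa^2/2$, and combining it with (4) gives the linear rate. ∎

The length argument is classical and goes back to Łojasiewicz. The new ingredient is the size of the ball on which it applies.

The parameter count in case 2 is optimal up to logarithms. With fewer than $n$ parameters, the attainable outputs form a null set in $\mathbb R^n$. For leaky ReLU, case 1 verifies the hypothesis of Lyu and Li (2020) that the training loss at some time falls below one.

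## 4 Networks Without a Linear Path

Inequality (1) needs no linear path. It shows that any of our networks fits almost all of the data with a nearly linear number of parameters.

**Theorem 3.** *On the event of Theorem 1, consider any labels and either the squared loss or the logistic loss $\log(1+e^{-y_ih})$. Every gradient flow reaches a point where the vector $v$ of loss derivatives satisfies*
$$
\frac1n\,\tau_K(v)^2\le\Lambda^{53}\frac n{md}+\frac1{n^2}.
$$

*Proof.* We have $f(\theta^0)\le Cn\Lambda$. Suppose that $\|\dot\theta\|>2f(\theta^0)/R$ at almost all times spent in the ball. Then the flow has length at most $R/2$ and never leaves the ball, so $f$ eventually becomes negative. This is impossible. We can therefore apply (1) at a point where $\|J^Tv\|\le2f(\theta^0)/R$, using $\|v\|^2\le Cn\Lambda$. ∎

For the squared loss, this bounds the mean squared error outside a fraction $\Lambda^{-2}$ of the examples. For the logistic loss, a misclassified example has $|v_i|\ge1/2$, so there are at most $K+4\tau_K(v)^2$ mistakes.

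The remaining examples cannot always be fitted.

**Theorem 4.** *Let $\sigma$ be the ReLU, with $\chi=0$ and $a$ held fixed, and use the squared hinge loss. Suppose that $d\le n\le d^2$ and $m\le d/\Lambda^4$. Choose $y_1=-1$ and $y_i=\mathrm{sign}\langle x_i,x_1\rangle$ for $i\ge2$. With probability at least $1-1/d$, every gradient flow has $f(\theta(t))\ge1/2$ for all $t$.*

The proof is in Appendix E. When $n=d$, Theorem 2 shows that polylogarithmically many ReLU neurons and a skip connection fit all labels. Without the skip connection, $n/\mathrm{polylog}(n)$ neurons can fail.

## 5 Discussion

For two-layer networks with a linear path, a Łojasiewicz inequality with an explicit constant holds on a region large enough for training, almost as soon as interpolation is possible.

Several questions remain. Exact fitting at the optimal size uses losses that grow exponentially. For the squared and logistic losses we obtain only Theorem 3 at that size, so the question of Oymak and Soltanolkotabi is not fully settled for the squared loss. The obstacle is that a few examples might acquire very large residuals, which makes the $\ell_1$ term in (2) weak. Our proof also needs Gaussian inputs, two layers and $n\lesssim d^2$, and the powers of the logarithm make the results asymptotic.

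## Appendix A: Typical Data and Initializations

Set
$$
M=\Lambda^5,\qquad\delta=\Lambda^{-23},\qquad k=\frac d{\Lambda^4},\qquad q=\Big\lceil\frac{\Lambda^{20}n}d\Big\rceil,\qquad\zeta=n^{-10}.
$$
Under the hypotheses of Theorem 1 we have $\Lambda^{20}\le q\le\min\{k,m\}$ and $\log n\le2\Lambda$.

Fix $\lfloor m/q\rfloor$ disjoint **groups** of $q$ neurons. When we discuss one group, we number its neurons $1,\dots,q$ and write $W^0$ for its $q\times d$ initial weight matrix. We use the following notation.

- A unit vector $v$ is **flat** if $\|v\|_\infty\le k^{-1/2}$.
- For $H\subseteq[n]$, $\Pi_H$ is the projection onto the orthogonal complement of $\{x_i:i\in H\}$.
- $z_{ij}=\langle w_j^0,x_i\rangle$, and $\beta_{ij}=\sigma'(z_{ij})-\mathbb E\sigma'(Z)$ with $Z\sim N(0,1)$. Since $\sigma$ is not affine, $\gamma=\mathrm{Var}\,\sigma'(Z)$ is positive.
- $\nu$ is the total variation measure of $\sigma'$, and $\omega(z,\rho)=\nu([z-\rho,z+\rho])$.

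The function $\omega$ is bounded and satisfies $\int\omega(z,\rho)\,dz\le C\rho$. Moreover,
$$
|s-\sigma'(z)|\le\omega(z,\rho)\quad\text{whenever } s\in\partial\sigma(z')\text{ and }|z-z'|\le\rho. \tag{5}
$$
For a sufficiently large constant $C_0$, we call $x$ **regular** for a group if
$$
\frac1q\sum_{j=1}^q\omega(\langle w_j^0,x\rangle,2M\delta)\le C_0M\delta .
$$

We use Gaussian concentration and the following standard facts (Davidson and Szarek, 2001). An $r\times s$ standard Gaussian matrix with $r\le s$ has expected smallest singular value at least $\sqrt s-\sqrt r$. All of its singular values are within $\sqrt r+t$ of $\sqrt s$, except with probability $2e^{-t^2/2}$.

**Lemma 1.** *With probability at least $1-1/(3d)$, the following hold.*

- **(P1)** *$\|X\|_{op}\le3\sqrt n$. For all $i$ and $j$, we have $\frac12\le\|w_j^0\|\le2$, $\frac12\sqrt d\le\|x_i\|\le2\sqrt d$, and $|z_{ij}|+|h(x_i;\theta^0)|\le C\sqrt\Lambda$.*
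- **(P2)** *Every submatrix formed by at most $K$ rows of $X$ has its singular values in $[\frac12\sqrt d,2\sqrt d]$.*
- **(P3)** *For every group and every $H$ with $|H|\le K$, the $q$ singular values of $W^0\Pi_H$ are at least $1/2$.*
- **(P4)** *For every group and all $i\ne l$, we have $\sum_j\beta_{ij}^2\ge\gamma q/2$ and $|\sum_j\beta_{ij}\beta_{lj}|\le C\sqrt{q\Lambda}$.*
- **(P5)** *Every $x_i$ is regular for every group.*

*Proof.* The norm bounds in (P1)–(P3) each fail with probability $e^{-cd}$. There are at most $e^{Cd/\Lambda}$ index sets of size at most $K$, so a union bound applies. Given $x_i$, the terms $a_j^0\sigma(z_{ij})$ are independent, symmetric and sub-Gaussian. This gives the rest of (P1).

Except with probability $d^{-2}$, all entries of $XX^T/d-I$ are at most $C\sqrt{\Lambda/d}$ in magnitude. Given such an $X$, the pairs $(z_{ij},z_{lj})$ are independent over $j$. By Pinsker's inequality, each pair is within total variation $C\sqrt{\Lambda/d}$ of a standard Gaussian pair. Hoeffding's inequality and $q\le d$ give (P4).

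Finally, given $x_i$, the variables $\omega(z_{ij},2M\delta)$ are independent and bounded, with mean at most $CM\delta$. Since $qM\delta\ge\Lambda^2$, the Chernoff bound shows that $x_i$ fails to be regular with probability at most $e^{-c\Lambda^2}$. A union bound gives (P5). ∎

## Appendix B: A Certificate at Initialization

**Lemma 2.** *Outside an event of probability $1/(3d)$, (P1)–(P5) imply the following. Take any group, any $T\subseteq[q]$ with $|T|\ge(1-4\Lambda^{-2})q$, any $H$ with $|H|\le K$, and any flat $v$ that vanishes on $H$. Then there is a $q\times d$ matrix $U^0$ with $\|U^0\|_{op}\le1$ such that*

- *its rows $u_j^0$ vanish for $j\notin T$;*
- *its rows are orthogonal to all rows of $W^0$ and to all $x_i$ with $i\in H$;*
- *it satisfies*
$$
\frac1q\sum_{i,j}v_i\,\sigma'(z_{ij})\langle u_j^0,x_i\rangle\ge\frac{c\sqrt d}{\Lambda}.
$$

*Proof.* Let $\beta_i=(\beta_{ij})_j\in\mathbb R^q$ and $N=\sum_iv_i^2\beta_i\beta_i^T$. By (P4), flatness and $q\le k$,
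$$
\mathrm{tr}\,N\ge\frac{\gamma q}2,\qquad
\|N\|_F^2=\sum_{i,l}v_i^2v_l^2\langle\beta_i,\beta_l\rangle^2\le\frac{16q^2}k+Cq\Lambda\le Cq\Lambda .
$$
The eigenvalues below $\gamma/4$ contribute at most $\gamma q/4$ to the trace. By the Cauchy-Schwarz inequality, at least $cq/\Lambda$ eigenvalues are therefore at least $\gamma/4$.

Let $A_v$ be the $q\times n$ matrix with entries $\mathbf 1_{j\in T}\,v_i\sigma'(z_{ij})$. It differs from the matrix $(v_i\beta_{ij})$ by a matrix of rank at most $1+4q/\Lambda^2$. So $A_v$ has $r=\lceil c'q/\Lambda\rceil$ singular values that are at least $\sqrt\gamma/2$.

Let $Q^0$ be the projection onto the orthogonal complement of the rows of $W^0$ and the $x_i$ with $i\in H$. Its rank is some $d'\ge3d/4$.

Fix $v$, $T$ and $H$, and condition on $W^0$, on $(z_{ij})$ and on $(x_i)_{i\in H}$. This determines $A_v$, while the vectors $Q^0x_i$ with $i\notin H$ remain independent standard Gaussians on the range of $Q^0$. Suppose that $A_v$ has the singular values found above. Restricting to its top $r$ singular directions gives the nuclear norm bound
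$$
\|A_vXQ^0\|_*\ge\tfrac12\sqrt\gamma\,\|\Gamma\|_*,
$$
where $\Gamma$ is an $r\times d'$ standard Gaussian matrix. The nuclear norm of $\Gamma$ is $\sqrt r$-Lipschitz and has mean at least $r\sqrt d/2$. Hence it is at least $r\sqrt d/4$, except with probability
$$
e^{-rd/32}\le e^{-cn\Lambda^{19}}.
$$

We take a union bound over the groups, over $T$ and $H$, and over a $(1/n)$-net of the flat vectors that vanish on $H$. There are at most $e^{Cn\Lambda}$ choices. By (P1), the map $v\mapsto\|A_vXQ^0\|_*$ is $3q\sqrt n$-Lipschitz. It follows that $\|A_vXQ^0\|_*\ge cq\sqrt d/\Lambda$ for all admissible $v$. We take $U^0$ to be the partial isometry in the polar decomposition of $A_vXQ^0$. ∎

## Appendix C: Moving the Certificate

The next lemma is the main step. Its last part uses Maurey's empirical method (Pisier, 1981) at several scales, as in proofs of the restricted isometry property (Rudelson and Vershynin, 2008a; Haviv and Regev, 2016).

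**Lemma 3.** *Outside an event of probability $1/(3d)$, (P1)–(P5) imply the following. Take any group and any $q\times d$ matrices $W,U,U^0$ such that*
$$
\max_j\|w_j-w_j^0\|\le\delta,\qquad \|U\|_{op},\|U^0\|_{op}\le1,\qquad\|U-U^0\|_F\le2\delta\sqrt q,
$$
$$
UW^T=0,\qquad U^0(W^0)^T=0 .
$$
*For any gates $s_{ij}\in\partial\sigma(\langle w_j,x_i\rangle)$, put*
$$
\phi_{ij}=s_{ij}\langle u_j,x_i\rangle-\sigma'(z_{ij})\langle u_j^0,x_i\rangle .
$$
*Then every flat $v$ satisfies $\big|\frac1q\sum_{i,j}v_i\phi_{ij}\big|\le\sqrt d/\Lambda^2$.*

*Proof.* We condition on $W^0$ and use the following **counting principle**. Let $\mathcal A$ be a finite family of sets that is determined by $W^0$, each of Gaussian measure at most $1/(en)$. A given set contains $p$ or more data points with probability at most $e^{-p}$. So, except with probability $e^{-d}$, every set in $\mathcal A$ contains at most $\log|\mathcal A|+d$ data points. We apply this to $O(\Lambda)$ families per group. None of these families depends on $W$, $U$, $U^0$ or $v$.

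*Step 1: a finite dictionary.* Fix $\zeta$-nets of the ball of radius $\delta$ around each $w_j^0$, of the unit ball, and of the ball of radius 2. Approximate $w_j$, $u_j^0$ and $u_j-u_j^0$ by net points $w_j'$, $u_j'$ and $e_j'$. Define
$$
\Omega_j=\big\{x:\ |\langle w_j'-w_j^0,x\rangle|\le M\delta,\ \ |\langle u_j',x\rangle|\le M,\ \ |\langle e_j',x\rangle|\le M\|e_j'\|\big\},
$$
$$
\psi_j(x)=\mathbf 1_{\Omega_j}(x)\Big[\sigma'(\langle w_j',x\rangle)\langle u_j'+e_j',x\rangle-\sigma'(\langle w_j^0,x\rangle)\langle u_j',x\rangle\Big],
$$
and let $F=\frac1q\sum_j\psi_j$. All possible functions $\psi_j$ belong to a dictionary of size $e^{Cd\Lambda}$ that is determined by $W^0$.

We have $|\psi_j|\le4M$. By (5) we also have $|\psi_j(x)|\le M\omega(\langle w_j^0,x\rangle,M\delta)+M\|e_j'\|$. Since $\frac1q\sum_j\|e_j'\|\le3\delta$, every regular $x$ satisfies
$$
\frac1q\sum_j|\psi_j(x)|\le B:=CM^2\delta. \tag{6}
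$$

*Step 2: replacing $\phi_{ij}$ by $\psi_j(x_i)$.* By (P2), a unit vector has inner product larger than $M$ in magnitude with at most $4d/M^2$ data points. So at most $12d/M^2\le K$ data points lie outside $\Omega_j$. Flatness and (P2) give
$$
\sum_{i:\,x_i\notin\Omega_j}|v_i\phi_{ij}|\le\sqrt{\frac{12d}{M^2k}}\cdot4\sqrt d\le\frac{C\sqrt d}{\Lambda^3}.
$$

For $x_i\in\Omega_j$ we have $|\phi_{ij}-\psi_j(x_i)|\le6\zeta\sqrt d+3MD_{ij}$, where
$$
D_{ij}=\mathbf 1_{\Omega_j}(x_i)\,\big|s_{ij}-\sigma'(\langle w_j',x_i\rangle)\big|.
$$
We bound the row and column sums of $D$.

On $\Omega_j$, both $\langle w_j,x_i\rangle$ and $\langle w_j',x_i\rangle$ are within $2M\delta$ of $z_{ij}$. Hence (5) and (P5) give $\frac1q\sum_jD_{ij}\le CM\delta$.

Next, apply the counting principle to the slabs $\{x:\langle w',x\rangle\in E\}$. Here $w'$ is a net point, and $E$ ranges over a grid of intervals of length $4\zeta\sqrt d$ covering $[-6\sqrt d,6\sqrt d]$. Each slab has measure at most $C\zeta\sqrt d$. It follows that every interval of length $4\zeta\sqrt d$ contains at most $Cd\Lambda$ of the numbers $\langle w_j',x_i\rangle$. Integrating this count against $\nu$ gives
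$$
\sum_iD_{ij}\le\sum_i\omega\big(\langle w_j',x_i\rangle,2\zeta\sqrt d\big)\le Cd\Lambda .
$$

The vector with entries $\frac1q\sum_jD_{ij}$ thus has squared norm at most $CM\delta\cdot d\Lambda$. Since $M\sqrt{M\delta\Lambda}=\Lambda^{-7/2}$, we conclude that
$$
\Big|\frac1q\sum_{i,j}v_i\phi_{ij}\Big|\le\Big(\sum_iF(x_i)^2\Big)^{1/2}+\frac{C\sqrt d}{\Lambda^3}. \tag{7}
$$

*Step 3: $F$ is small on a fresh input.* Regard the matrices as fixed. Let $x\sim N(0,I_d)$ and $t_0=\Lambda/\sqrt q$. Because $UW^T=0$, the vectors $Ux$ and $Wx$ are independent. Given $Wx$, the variable
$$
\frac1q\sum_j\sigma'(\langle w_j,x\rangle)\langle u_j,x\rangle
$$
is therefore a centred Gaussian with variance at most $1/q$. It exceeds $t_0/4$ in magnitude with probability at most $2e^{-\Lambda^2/32}$. The same holds with $(W^0,U^0)$ in place of $(W,U)$.

Except with probability $6qe^{-M^2/2}+e^{-cd}$, the point $x$ lies in every $\Omega_j$ and has $\|x\|\le2\sqrt d$. In that case $F(x)$ differs from the difference of the two variables above by at most
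$$
6\zeta\sqrt d+\frac{3M}q\sum_j\omega\big(\langle w_j',x\rangle,2\zeta\sqrt d\big).
$$
This quantity has mean at most $CM\zeta\sqrt d$. Markov's inequality now gives
$$
\mathbb P\big(|F(x)|>t_0\big)\le n^{-3}. \tag{8}
$$

*Step 4: $F$ is small on the data.* Fix a level $t\in\{4t_0,8t_0,16t_0,\dots\}$ with $t\le B$. There are $O(\Lambda)$ such levels. Let $\widehat F$ be the average of
$$
N_t=\lceil CMB\Lambda/t^2\rceil
$$
functions drawn independently and uniformly from $\psi_1,\dots,\psi_q$. At a regular $x$, each draw is bounded by $4M$, and by (6) it has second moment at most $4MB$. Bernstein's inequality gives $|\widehat F(x)-F(x)|\le t/4$, except with probability $n^{-4}$.

By a union bound and Markov's inequality, some outcome $\widehat F$ satisfies this bound at all data points, and also at all regular $x$ outside a set of Gaussian measure $n^{-3}$. For this outcome, consider the set
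$$
\{x\text{ regular}:\ |\widehat F(x)|>t/2\}.
$$
It contains every data point with $|F(x_i)|\ge t$, and by (8) it has measure at most $2n^{-3}$.

We apply the counting principle to all sets of this form that have measure at most $2n^{-3}$ and come from $N_t$ dictionary elements. There are at most $e^{CN_td\Lambda}$ of them, so
$$
\#\{i:|F(x_i)|\ge t\}\le CN_td\Lambda\le\frac{CMB\Lambda^2d}{t^2}.
$$
By (6) and (P5) we have $|F(x_i)|\le B$ for all $i$. Summing over the levels gives
$$
\sum_iF(x_i)^2\le16nt_0^2+CMB\Lambda^3d\le\frac{Cd}{\Lambda^5},
$$
where we used $nt_0^2\le d/\Lambda^{18}$ and $MB=C\Lambda^{-8}$. Substituting into (7) proves the lemma. ∎

## Appendix D: Proof of Theorem 1

We work on the events of Lemmas 1–3. We split $v$ into a sparse part and a flat part, in the spirit of Rudelson and Vershynin (2008b).

**Most neurons are near their initial values.** Call neuron $j$ *near* if $\|w_j-w_j^0\|^2+(a_j-a_j^0)^2\le\delta^2$, and *far* otherwise. At most $R^2/\delta^2=m/\Lambda^2$ neurons are far. There are at least $m/(2q)$ groups, so at least $m/(4q)$ of them contain at most $4q/\Lambda^2$ far neurons. We call these groups *good*.

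**The flat part.** Suppose that $|H|\le K$ and that the restriction of $v$ to the complement of $H$ equals $\tau\bar v$, with $\tau>0$ and $\bar v$ flat. Take a good group, and let $T$ be its set of near neurons. Let $U^0$ be the certificate for $\bar v$ from Lemma 2. Let $W$ have rows $w_j$ for $j\in T$ and $w_j^0$ for $j\notin T$.

Let $P$ and $P^0$ be the projections onto the row spaces of $W\Pi_H$ and $W^0\Pi_H$, and set $U=U^0(I-P)$. Then $\|U\|_{op}\le1$ and $UW^T=0$. The rows of $U$ vanish outside $T$ and are orthogonal to the $x_i$ with $i\in H$.

We have $U^0P^0=0$, and by (P3) we have $\mathrm{rank}\,P\le q=\mathrm{rank}\,P^0$. Using (P3) again,
$$
\|U-U^0\|_F\le\|(I-P^0)P\|_F\le\|P^0(I-P)\|_F\le2\|(W^0-W)\Pi_H(I-P)\|_F\le2\delta\sqrt q .
$$
So Lemma 3 applies. Together with Lemma 2, it gives
$$
\sum_{j\in T}\langle u_j,g_j\rangle=\tau\sum_{j\in T}\sum_i\bar v_is_{ij}\langle u_j,x_i\rangle\ge\frac{c\,\tau q\sqrt d}{\Lambda}.
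$$
Since $\|U\|_F\le\sqrt q$, this implies $\sum_{j\in T}\|g_j\|^2\ge c\tau^2qd/\Lambda^2$. Near neurons have $|a_j|\ge1/2$, so summing over the good groups yields
$$
\|J^Tv\|\ge c\,\tau\sqrt d/\Lambda. \tag{9}
$$

**Proof of (1).** Order the entries of $v$ by decreasing magnitude, and let $\tau_p$ be the norm of the entries after the first $p$. We may assume that $\tau_K>0$.

If $v_{p+1}^2\le\tau_p^2/k$ for some $p<K$, then (9) applies with $\tau=\tau_p\ge\tau_K$. Otherwise,
$$
\tau_K^2\le(1-1/k)^K\|v\|^2\le e^{-\Lambda^2/2}\|v\|^2 .
$$
In both cases (1) holds.

**Proof of (2).** Let $v_H$ consist of the $K$ largest entries of $v$. If $\chi=1$, then (P1) and (P2) give
$$
\|J^Tv\|\ge\|X^Tv\|\ge\tfrac12\sqrt d\,\|v_H\|-3\sqrt n\,\tau_K .
$$
If instead $\sigma'\ge\alpha>0$, then in the same way every neuron satisfies
$$
\|g_j\|\ge\tfrac\alpha2\sqrt d\,\|v_H\|-3\sqrt n\,\tau_K .
$$
At least half of the neurons are near, so $\|J^Tv\|\ge c\min_j\|g_j\|$.

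In either case we obtain $\sqrt d\,\|v\|\le C\|J^Tv\|+C\sqrt n\,\tau_K$. We also have $\|v\|_1\le\sqrt d\,\|v\|+\sqrt n\,\tau_K$, because $K\le d$. Substituting (1) gives
$$
\|v\|_1+\sqrt d\,\|v\|\le C\Lambda\sqrt{n/d}\,\|J^Tv\|+Cn^{-9}\|v\| .
$$
Absorbing the last term proves (2). ∎

## Appendix E: Proof of Theorem 4

We show that every neuron with $a_j=-1$ quickly becomes inactive on $x_1$ and never recovers. We use (P1), whose proof remains valid under the present hypotheses.

Let $\rho_i=(1-y_ih(x_i;\theta))_+$. By the choice of labels, a neuron with $a_j=-1$ satisfies
$$
\sqrt m\,\frac d{dt}\langle w_j,x_1\rangle=\rho_1s_{1j}\|x_1\|^2-\sum_{i\ge2}\rho_is_{ij}|\langle x_i,x_1\rangle|. \tag{10}
$$

**Many examples push in the same direction.** Write $x_i=\xi_ie+x_i^\perp$, where $e=x_1/\|x_1\|$ and $x_i^\perp$ is orthogonal to $e$. For each neuron $j$, let $I_j$ be the set of $i\ge2$ such that
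$$
1\le|\xi_i|\le2,\qquad \xi_i\,h(x_i^\perp;\theta^0)\le0,\qquad\langle w_j^0,x_i^\perp\rangle\ge1 .
$$
By (P1), the full initial weight matrix satisfies $\|W^0e\|\le C\sqrt{m\Lambda/d}\le1/8$. Given $x_1$ and $\theta^0$, each $i\ge2$ belongs to $I_j$ independently with probability at least $c$, because $\xi_i$ is symmetric and independent of $x_i^\perp$. Hence $|I_j|\ge cn$ for all $j$, except with probability $me^{-cn}$.

Since $|h(x;\theta^0)-h(x';\theta^0)|\le\|W^0(x-x')\|$, each $i\in I_j$ initially has $\rho_i\ge3/4$ and $\langle w_j^0,x_i\rangle\ge3/4$.

**They keep pushing for long enough.** Along the flow we have $\|\rho\|^2\le2f(\theta^0)\le Cn\Lambda$, so $\|\dot W\|_F\le\|X\|_{op}\|\rho\|\le Cn\sqrt\Lambda$. Up to time $t_1=\Lambda\sqrt m/(n\sqrt d)$ it follows that
$$
\|W-W^0\|_F\le C\Lambda^{3/2}\sqrt{m/d}\le C\Lambda^{-1/2}.
$$
The vector of outputs, and the vector of pre-activations of each neuron, therefore change by at most $C\sqrt{n/\Lambda}$ in norm. So at each time $t\le t_1$, at least half of the indices in $I_j$ have $\rho_i\ge1/2$ and $s_{ij}=1$. The sum in (10) is then at least $cn\sqrt d$.

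Over the same period $\rho_1\le C\sqrt\Lambda+C\sqrt{d/\Lambda}$, so the first term in (10) is at most $Cd^{3/2}/\sqrt\Lambda$. This is negligible because $n\ge d$.

Thus $\langle w_j,x_1\rangle$ decreases by at least $c\Lambda$ before time $t_1$. It starts below $C\sqrt\Lambda$, so it is negative at time $t_1$.

**The neuron stays inactive.** Whenever $\langle w_j,x_1\rangle<0$ we have $s_{1j}=0$, and the right side of (10) is non-positive. Hence only neurons with $a_j=1$ contribute to $h(x_1;\theta)$ after time $t_1$. This gives $h(x_1;\theta)\ge0$ and $f\ge1/2$ from then on. Since $f$ is non-increasing, the bound holds at all times. ∎
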